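\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}

\newtheorem{thrm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dist}{\mathrm{dist}}

\title{Structural Inference for Bernoulli Autoregressive Processes:\\ Twins, Ancestors and a Critical Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, network by network, how long a Bernoulli Autoregressive (BAR) process must be observed before its graph can be recovered. The noise may be arbitrarily weak. It may also be absent, in which case the process is the voter model and never mixes. Call two nodes \emph{twins} if their observed trajectories coincide. For networks with $p$ nodes and positive weights bounded away from $0$ and $1$, we prove that twins are the only obstruction to learning. A linear program recovers the graph once every pair of nodes has twin probability at most $p^{-C}$, and no method has error probability $1/p$ while some pair has twin probability at least $p^{-c}$. When all nodes have self-loops, the threshold is reached when the states of each node descend, on average, from order $\log p$ independent coin tosses. We evaluate this count on $D$-dimensional networks at every noise level and find that structure learning has upper critical dimension four. Without noise, the necessary and sufficient length of a single run is of order $\log p$ on expanders and for $D>4$, $\log p\log\log p$ for $D=4$, $\log^2p$ for $D=3$, and $\exp(\Theta(\sqrt{\log p}))$ for $D=2$. One algorithm attains all of these rates without knowing the geometry or the noise level.
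\end{abstract}

\section{Introduction}

Opinions, infections and gene activity are often recorded as binary time series, one for each node of an unknown network. Frequently only one realization is available. A basic question of discrete system identification is how long this realization must be in order to reveal which nodes influence which.

Katselis, Beck and Srikant \cite{kbs} introduced the \emph{Bernoulli Autoregressive Process} as a model in which to study the question. At each step a node copies a randomly chosen parent, possibly with negation, or tosses a fresh coin. When the probability of a fresh toss is bounded below, they showed that the chain mixes in $O(\log p)$ steps. Under an identifiability condition on the stationary correlations, they recovered the graph from $O(t_{mix}\log p)$ samples. Their lower bound is of order $\log p$.

These bounds are close under strong noise. They are far apart when the dynamics is driven mainly by the network: at noise level $b$ the mixing time can be of order $1/b$ or more, and for $b=0$ the chain is absorbed at consensus. Neither bound explains what makes one network harder to learn than another. In this paper we identify the quantity that does.

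\subsection{Main Results}

If two nodes have equal states throughout the observation, an edge leaving one of them cannot be told from an edge leaving the other. Our first result is a converse. For a positive BAR network, the error exponent of structure learning equals the exponent of this event, up to constant factors and an additive $O(\log p)$, and it is attained in polynomial time. The statement holds for each network separately, with constants that do not depend on the noise.

Our second result turns this criterion into a count of coalescing random walks. Our third evaluates the count and yields the sample complexities in Table~\ref{tab}. For networks with negative influences we obtain matching bounds for weight estimation, in terms of a less explicit exponent.

\subsection{Other Related Work}

Xie, Katselis, Beck and Srikant \cite{xie1,xie2} proved consistency and finite-sample bounds for likelihood-based estimators of noisy BAR processes. Bagewadi and Chatterjee \cite{bc} learn a related model with memory from $O(\log p)$ samples, under a condition that gives a spectral gap. For linear systems with persistent additive noise, Simchowitz et al.\ \cite{sim} showed that identification does not require mixing. In our setting the excitation itself may die out.

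For the voter model, Pouget-Abadie and Horel \cite{ph} give recovery guarantees under a restricted eigenvalue condition. Vojnovic and Zhou \cite{vz} bound the estimation error from repeated runs to consensus. The closest work is that of Du, Ha and Sol\'e-Pi \cite{dhs}. They determine, up to constants, the amount of voter model data needed to recover a directed Erd\H{o}s--R\'enyi graph of polynomially growing degree. We treat arbitrary individual networks of bounded in-degree, where the answer depends on the geometry. Benjamini, Helman Tov and Zhukovskii \cite{bhz} study the different problem of observing a single vertex.

Our estimator is a moment-constrained linear program in the spirit of the Dantzig selector \cite{ct} and its autoregressive version \cite{hll}. Its analysis uses innovations as instruments, an idea familiar from time series regression; see, e.g., \cite{mp}. The additional observation here is that the unknown innovation lies in the convex hull of a small family of observed sequences, so it need not be estimated.

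The probabilistic part rests on the duality of Holley and Liggett \cite{hl}. For the noiseless continuous-time voter model on $\mathbb{Z}^D$, the growth rates in (\ref{eq:Phi}) are known large deviation speeds for occupation times. They are due to Bramson, Cox and Griffeath \cite{bcg}, with the planar case completed by Maillard and Mountford \cite{mm}. We need these rates for synchronous updates, inhomogeneous weights and arbitrary noise, and we prove them in that form. The proofs adapt a correlation inequality of Arratia \cite{arr} and a block argument of Bramson and Griffeath \cite{bg}. To our knowledge, the twin criterion and the resulting sample complexities are new.

\subsection{Organization}

Section~\ref{sec:overview} gives an informal account. Sections~\ref{sec:model} and~\ref{sec:learn} describe the model and the algorithm, and Section~\ref{sec:main} states the theorems. They are proved in Sections~\ref{sec:pf1}--\ref{sec:lower}, with two lemmas deferred to the appendices. Section~\ref{sec:signed} treats negative influences, and Section~\ref{sec:concl} lists what remains open.

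\section{Main Contributions: A Conceptual Overview}\label{sec:overview}

\begin{thrm}[Twin criterion, informal]
A positive BAR network can be learned with polynomially small error probability exactly when, up to the powers of $p$ involved, every pair of nodes has a polynomially small probability of being twins. If the nodes have self-loops, this happens when the observed states of each node have order $\log p$ distinct ancestors in expectation.
\end{thrm}

\begin{thrm}[Critical dimension, informal]
For a $D$-dimensional network with noise level $b$, the sample complexity of structure learning is given by Table~\ref{tab}.
\end{thrm}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Geometry & Without noise & Bound due to noise $b\le 1/2$\\
\midrule
$D>4$, expanders & $\log p$ & $\log p$\\
$D=4$ & $\log p\,\log\log p$ & $\log(1/b)\,\log p$\\
$2<D<4$ & $(\log p)^{2/(D-2)}$ & $b^{-(4-D)/2}\log p$\\
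$D=2$ & $\exp(\Theta(\sqrt{\log p}))$ & $\log p\,/\,(b\log^2(1/b))$\\
$1\le D<2$ & at least $p^{c}$ & $\log p\,/\,(b\log(1/b))$\\
\bottomrule
\end{tabular}
\caption{The sample complexity has the order of the smaller entry in each row. In the last row it is determined only as long as it stays below a small power of $p$.}
\label{tab}
\end{table}

The three-dimensional torus without noise illustrates the mechanism. Two neighbors disagree on average a positive fraction of the time, which suggests that $O(\log p)$ samples should suffice. However, the first $n$ states of a node are copies of only about $\sqrt n$ initial opinions. With probability $e^{-\Theta(\sqrt n)}$, all the opinions that reach two given neighbors are equal. Until $n$ is of order $\log^2p$ this happens at many places, and the edges there are invisible. Our upper bound shows that nothing worse can happen.

\section{Bernoulli Autoregressive Processes}\label{sec:model}

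A \emph{network} has nodes $[p]$, where $p\ge2$. Node $i$ has a nonempty parental set $\cS(i)$, which may contain $i$ and is the disjoint union of $\cS^+(i)$ and $\cS^-(i)$. It has weights $a_{ij}>0$ for $j\in\cS(i)$, with $a_{ij}=0$ otherwise, and a noise level $b_i\ge0$, subject to $\sum_ja_{ij}+b_i=1$. Write $A=(a_{ij})$. Fix $\rho\in(0,1)$ and put $\rho_*=\rho\wedge(1-\rho)$. Given the past, the coordinates of $X(t+1)\in\{0,1\}^p$ are independent, and $X_i(t+1)\sim\mathrm{Ber}(q_i(X(t)))$, where
\begin{equation}\label{eq:BAR}
q_i(x)=\sum_{j\in\cS^+(i)}a_{ij}x_j+\sum_{j\in\cS^-(i)}a_{ij}(1-x_j)+b_i\rho .
\end{equation}
This is the chain of \cite{kbs}, except that $b_i=0$ is allowed. The coefficient of $x_j$ in $q_i$ is the \emph{signed weight} $\theta_{ij}$.

\begin{defin}
A network is \emph{admissible} if all its nonzero weights $a_{ij}$ lie in $[\alpha,1-\alpha]$, for a fixed $\alpha>0$. It is \emph{positive} if every $\cS^-(i)$ is empty. It is \emph{lazy} if it is positive and $i\in\cS(i)$ for every $i$.
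\end{defin}

The upper bound $1-\alpha$ is automatic at a node with two or more parents. At a node with one parent it means that $b_i\ge\alpha$. The networks of \cite{kbs} are admissible with $\alpha=a_{min}\wedge b_{min}$.

We observe $X(0),\dots,X(n)$, where $n\ge2$. The process has \emph{age} $s\ge0$ if it was started at time $-s$ from independent $\mathrm{Ber}(\rho)$ states. When $\min_ib_i>0$ we also allow $s=\infty$, which means stationarity.

\textbf{Genealogy}: A positive process can be constructed as follows. Each space-time point $(i,t)$ with $t>-s$ independently selects $(j,t-1)$ with probability $a_{ij}$, or becomes a \emph{root} with probability $b_i$. The points $(i,-s)$ are also roots. These choices form the \emph{genealogy}. Following them backward from $(i,t)$ traces a \emph{lineage}, which ends at a root called the \emph{ancestor} of $(i,t)$. The roots receive independent $\mathrm{Ber}(\rho)$ values, and $X_i(t)$ is the value of its ancestor. Two lineages move independently until they meet, and together afterwards.

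\textbf{Constants}: The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\alpha$, $\rho$ and, where these appear, the geometric parameters $D,K,\beta,\delta$. They never depend on $p$, $n$, $s$ or the noise levels. We write $f\asymp g$ if $cg\le f\le Cg$.

\section{BAR Learning}\label{sec:learn}

A \emph{structure observer} maps $X(0),\dots,X(n)$ to a signed directed graph. It errs if this is not the true graph. In lower bounds, competing networks are run from the same law of $X(0)$. For $s=0$ this is automatic. For $s>0$ it corresponds to an observer that makes no assumption about the history before time $0$, which is true of the observer below.

\subsection{BAR Structure Observer}

Let $\cL$ consist of the $2p+2$ functions $0$, $1$, $x_k$ and $1-x_k$, $k\in[p]$, which we call \emph{literals}. By (\ref{eq:BAR}), $q_i=\sum_{u\in\cL}w_{iu}u$ for a probability vector $w_i$ that gives mass $b_i\rho$ to the constant $1$ and $b_i(1-\rho)$ to the constant $0$. For $j\in[p]$ and $u\in\cL$ define
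\[
\phi_{ju}(t)=X_j(t)-u(X(t-1)),\qquad H_{ju}=\sum_{t=1}^{n-1}|\phi_{ju}(t)|.
\]
Thus $H_{ju}$ counts the mistakes made when node $j$ is predicted by the literal $u$.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1.} Input: $X(0),\dots,X(n)$, the bound $\alpha$, and $\gamma\in(0,1/2)$.
\begin{enumerate}
\item Set $\lambda=\alpha/120$ and $L=\lceil\log(10p^3/\gamma)\rceil$.
\item For each $i$, find a convex combination $\hat q_i$ of literals such that
\begin{equation}\label{eq:LP}
\Big|\sum_{t=1}^{n-1}\big(X_i(t+1)-\hat q_i(X(t))\big)\phi_{ju}(t)\Big|\le\lambda H_{ju}+\frac L\lambda
\quad\text{for all } j\in[p],\ u\in\cL .
\end{equation}
If there is none, choose $\hat q_i$ arbitrarily.
\item Let $\hat\theta_{ij}$ be the coefficient of $x_j$ in $\hat q_i$. Output $\hat\cS^{\pm}(i)=\{j:\pm\hat\theta_{ij}>\alpha/2\}$.
\end{enumerate}}}
\medskip

We say that the algorithm \emph{succeeds} if $\max_{i,j}|\hat\theta_{ij}-\theta_{ij}|\le\alpha/5$. For an admissible network, the output is then the true signed graph.

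\textbf{Remarks}:
\begin{enumerate}
\item Step 2 is a linear program with $2p+2$ variables and $O(p^2)$ constraints, so the running time is polynomial in $p$ and $n$.
\item By Lemma~\ref{lem:obs} below, outside an event of probability $\gamma$ the algorithm succeeds whenever $\min_{j,u}H_{ju}\ge L/\lambda^2$. Unlike an identifiability condition, this can be checked on the data.
\end{enumerate}

\section{Main Results}\label{sec:main}

\subsection{Twins Are the Only Obstruction}

Distinct nodes $j,k$ are \emph{twins} if $X_j(t)=X_k(t)$ for all $0\le t<n$. Let
\[
\tau_n=\max_{j\ne k}\PP(j\text{ and }k\text{ are twins}).
\]
To \emph{move} an edge $k\to i$ is to set $a_{ik}$ to zero and add its former value to $a_{ik'}$, for some $k'\ne k$. This changes the graph and keeps all nonzero weights at least $\alpha$.

\begin{thrm}\label{thm:twin}
Consider any positive admissible network, with any noise levels and any age.
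\begin{enumerate}
\item[(a)] If $\tau_n\le(\gamma/p)^{C}$, then Algorithm 1 succeeds with probability at least $1-2\gamma$.
\item[(b)] There is a second network, obtained by moving one edge, such that every structure observer errs with probability at least $c\,\tau_n^{C}$ on one of the two networks.
\end{enumerate}
\end{thrm}

\subsection{Sample Complexity and the Number of Ancestors}

Let $N_j(n)$ be the number of distinct ancestors of the points $(j,0),\dots,(j,n-1)$, and let
\[
\cC_n=\min_{j\in[p]}\EE N_j(n).
\]

\begin{thrm}\label{thm:anc}
For every lazy admissible network, with any noise levels and any age,
\[
c\,\cC_n-1\le\log(1/\tau_n)\le C\,\cC_n .
\]
Hence $\cC_n\ge C\log p$ is sufficient for learning with error probability $1/p$. For large $p$, the condition $\cC_n\ge c\log p$ is necessary, in the sense of Theorem~\ref{thm:twin}(b).
\end{thrm}

No symmetry is assumed in Theorems~\ref{thm:twin} and~\ref{thm:anc}, and out-degrees are unrestricted.

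\subsection{Dependence on the Dimension}

Now let $A=(1-b)Q$ be lazy and admissible, where $Q$ is a symmetric stochastic matrix and $b_i=b\in[0,1/2]$ for all $i$. Let $\dist$ be the graph distance and $B(x,r)$ the closed ball.

\begin{defin}
Let $D\ge1$. The network is \emph{$D$-dimensional up to scale $\ell$}, with constant $K$, if for all nodes $x,y$, all real $r\in[1,\ell]$ and all integers $t\in[1,\ell]$,
\begin{gather}
K^{-1}r^D\le|B(x,r)|\le Kr^D,\label{eq:vol}\\
K^{-1}t^{-D/2}\,\II\{\dist(x,y)\le\sqrt t\}\le Q^t(x,y)\le Kt^{-D/2}e^{-\dist(x,y)^2/(Kt)}.\label{eq:heat}
\end{gather}
\end{defin}

The basic example is the $D$-dimensional torus with $\ell=p^{1/D}/3$, carrying arbitrary symmetric weights on its edges and loops, all bounded below. Here (\ref{eq:heat}) follows from Delmotte's theorem \cite{del}: for lazy reversible walks with transition probabilities bounded below, volume doubling and the Poincar\'e inequality imply two-sided Gaussian bounds.

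For real $m\ge1$ define
\begin{equation}\label{eq:Phi}
\Phi(m)=\begin{cases}\log(em),&1\le D<2,\\ \log^2(em),&D=2,\\ m^{D/2-1},&2<D<4,\\ m/\log(em),&D=4,\\ m,&D>4,\end{cases}
\qquad\quad \Psi(n,b)=\Phi(n)+nb\,\Phi(1/b),
\end{equation}
where the last term is zero for $b=0$.

\begin{thrm}\label{thm:dim}
Let the network be $D$-dimensional up to scale $\ell\ge p^\beta$, where $\beta>0$. Assume that $s=0$, or that $D>2$ and $s\wedge b^{-1}\le\ell$. For $p\ge C$ and $2\le n\le p^c$, every node satisfies
\begin{equation}\label{eq:count}
\EE N_j(n)\asymp\Psi(n,b).
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] If $\Psi(n,b)\ge C\log p$, then Algorithm 1 with $\gamma=1/(2p)$ succeeds with probability at least $1-1/p$.
\item[(b)] If $\Psi(n,b)\le c\log p$, then every observer errs with probability at least $p^{-1/2}$, either on this network or on one obtained by moving an edge.
\item[(c)] If $\Psi(n,b)\le c\log p$ and $s=0$, then every observer errs with probability at least $1-\exp(-p^{1/4}/2)$ on some symmetric network obtained by deleting edges at mutual distance more than $2n$ and adding their weights to the loops.
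\end{enumerate}
\end{thrm}

\begin{cor}\label{cor:exp}
Suppose instead that all eigenvalues of $Q$ but one have modulus at most $1-\delta$. Let $p$ be large and $n=\lceil C\log p\rceil$. For every $b\in[0,1/2]$ and every age $s\le p/n$, Algorithm 1 with $\gamma=1/(2p)$ succeeds with probability at least $1-1/p$. The order $\log p$ is optimal.
\end{cor}

\textbf{Sample Complexity Interpretation}: Solving $\Psi(n,b)\asymp\log p$ gives Table~\ref{tab}. For $D>2$ and $b\ge1/\ell$, the theorem covers the stationary process. The function $\sum_i(x_i-\rho)$ is an eigenfunction of the chain with eigenvalue $1-b$, so $t_{mix}\ge c/b$. A bound of the form $t_{mix}\log p$ is therefore of order at least $b^{-1}\log p$. The true answer is $\min\{\log^2p,\,b^{-1/2}\log p\}$ in dimension three, and it does not depend on $b$ above dimension four.

\section{Proof of Theorem \ref{thm:twin}}\label{sec:pf1}

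Define the \emph{innovation}, the \emph{excitation} and the \emph{excitation exponent} by
\[
\xi_j(t)=X_j(t)-q_j(X(t-1)),\qquad U_j=\sum_{t=1}^{n-1}|\xi_j(t)|,\qquad \Lambda_n=-\log\max_j\EE e^{-U_j}.
\]
For fixed $j$ and $t$, the numbers $\phi_{ju}(t)$ are all nonnegative if $X_j(t)=1$ and all nonpositive otherwise. Hence
\begin{equation}\label{eq:hull}
\xi_j(t)=\sum_uw_{ju}\phi_{ju}(t),\qquad U_j=\sum_uw_{ju}H_{ju}.
\end{equation}
We first show that excitation is enough for learning. We then compare $\Lambda_n$ with $\log(1/\tau_n)$.

\subsection{Probabilistic Guarantees for the Observer}

\begin{lem}\label{lem:obs}
Consider any network and any law of $X(0)$. With probability at least $1-\gamma$, the implication
\[
U_j\ge L/\lambda^2\ \Longrightarrow\ \max_i|\hat\theta_{ij}-\theta_{ij}|\le\alpha/5
\]
holds for every $j$. In particular, if $\Lambda_n\ge L/\lambda^2+\log(p/\gamma)$, then Algorithm 1 succeeds with probability at least $1-2\gamma$.
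\end{lem}

\begin{proof}
All sums over $t$ run from $1$ to $n-1$. Let $\mathcal F_t$ be generated by $X(0),\dots,X(t)$. By Hoeffding's lemma,
\[
\EE\big[\exp\big(\pm\lambda\phi_{ju}(t)\xi_i(t+1)-\lambda^2|\phi_{ju}(t)|\big)\,\big|\,\mathcal F_t\big]\le1 .
\]
Multiply over $t$ and apply Markov's inequality. For given $i,j,u$, the true function $q_i$ violates (\ref{eq:LP}) with probability at most $2e^{-L}$.

Next let $g(t)$ be either the constant $1$, or $X_k(t)$ for a fixed $k\ne j$. Condition on $\mathcal F_{t-1}$ and $g(t)$. Then $\xi_j(t)$ is a centered Bernoulli variable. If its variance is $v$, its mean absolute value is $2v$. The variable $Y=\pm\lambda g(t)\xi_j(t)-\lambda^2|\xi_j(t)|$ satisfies $|Y|\le1$, so its conditional exponential moment is at most
\[
1+\EE Y+\EE Y^2\le1-2\lambda^2v+\lambda^2(1+\lambda)^2v\le1 .
\]
Therefore, except with probability $2e^{-L}$,
\begin{equation}\label{eq:orth}
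\Big|\sum_tg(t)\xi_j(t)\Big|\le\lambda U_j+\frac L\lambda .
\end{equation}
The total failure probability over all indices is at most $(4p^3+6p^2)e^{-L}\le\gamma$. Assume that no failure occurs.

The linear programs are then feasible. Write $r(x)=\hat q_i(x)-q_i(x)=\Delta_0+\sum_{k=1}^p\Delta_kx_k$. The coefficients of a literal have $\ell_1$ norm at most $2$, so $\sum_{k=0}^p|\Delta_k|\le4$. Both $q_i$ and $\hat q_i$ satisfy (\ref{eq:LP}), which gives $|\sum_tr(X(t))\phi_{ju}(t)|\le2(\lambda H_{ju}+L/\lambda)$. Average this over $u$ with the true weights $w_{ju}$. By (\ref{eq:hull}),
\begin{equation}\label{eq:instr}
\Big|\sum_tr(X(t))\xi_j(t)\Big|\le2\Big(\lambda U_j+\frac L\lambda\Big).
\end{equation}
On the other hand, $X_j(t)\xi_j(t)=(|\xi_j(t)|+\xi_j(t))/2$, so
\[
\sum_tr(X(t))\xi_j(t)=\frac{\Delta_jU_j}{2}+\Big(\Delta_0+\frac{\Delta_j}2\Big)\sum_t\xi_j(t)+\sum_{k\in[p]\setminus\{j\}}\Delta_k\sum_tX_k(t)\xi_j(t).
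\]
With (\ref{eq:orth}) and (\ref{eq:instr}), this yields $|\Delta_j|U_j\le12(\lambda U_j+L/\lambda)$. If $U_j\ge L/\lambda^2$, then $|\Delta_j|\le24\lambda=\alpha/5$. Finally, $\PP(\min_jU_j<L/\lambda^2)\le p\exp(L/\lambda^2-\Lambda_n)$ by Markov's inequality.
\end{proof}

At each time exactly one of the two constant literals makes a mistake. So (\ref{eq:hull}) gives, on every trajectory,
\begin{equation}\label{eq:noise}
U_j\ge b_j\rho_*(n-1).
\end{equation}

\textbf{Remark}: In the setting of \cite{kbs}, (\ref{eq:noise}) and Lemma~\ref{lem:obs} show that $O(a_{min}^{-2}b_{min}^{-1}\log p)$ samples suffice, without the identifiability condition. The rest of the paper concerns the excitation that the network itself supplies.

\subsection{From Low Excitation to Exact Twins}

Low excitation forces two nodes to disagree only rarely. We must show that it is then not much less likely that they never disagree. Let $\sigma_n\le\tau_n$ be the largest twin probability among pairs $k\ne k'$ in which $k$ is a parent of some node. Put
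\begin{equation}\label{eq:vartheta}
\vartheta=1-\rho_*(1-e^{-\alpha})\in(1/2,1).
\end{equation}

\begin{lem}\label{lem:comp}
For a positive admissible network of any age,
\[
\sigma_n\ge\rho_*^{\,n}\qquad\text{and}\qquad\tau_n^2\le e^{-\Lambda_n}\le e\,\sigma_n^{c}.
\]
\end{lem}

\begin{proof}
Fix $j\ne k$ and let $I_t=\II\{X_j(t)=X_k(t)\}$. With $q=q_j(X(t-1))$ and $q'=q_k(X(t-1))$,
\[
\EE\big[I_te^{|\xi_j(t)|}\,\big|\,\mathcal F_{t-1}\big]=q'\,qe^{1-q}+(1-q')(1-q)e^{q}\le1,
\]
because $xe^{1-x}\le1$. Hence $\EE[e^{U_j}\II\{j,k\text{ twins}\}]\le1$. The Cauchy--Schwarz inequality gives $\PP(j,k\text{ twins})^2\le\EE e^{-U_j}$. This proves $\tau_n^2\le e^{-\Lambda_n}$.

Now fix $k\ne k'$, and let $Z$ be the number of times $0\le t<n$ at which $X_k(t)\ne X_{k'}(t)$. Condition on the genealogy $\mathcal G$. Form a multigraph on the roots by joining, for each $0\le t<n$, the ancestor of $(k,t)$ to the ancestor of $(k',t)$. Then $Z$ counts the edges whose endpoints have different values. Choose a spanning tree in each component, and let $R\le n$ be the total number of tree edges. We have $Z=0$ if and only if each tree edge has equal values at its endpoints.

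Reveal the values in each tree one vertex at a time, always adjacent to a vertex already revealed. Each tree edge then compares a fresh coin with a known value. Agreement and disagreement both have conditional probability at least $\rho_*$. Thus
\[
\PP(Z=0\mid\mathcal G)\ge\rho_*^{\,R},\qquad\EE[e^{-\alpha Z}\mid\mathcal G]\le\vartheta^{R}.
\]
The first bound gives $\sigma_n\ge\rho_*^{\,n}$. Write $\vartheta=\rho_*^{\,c_0}$ with $c_0\in(0,1)$. By Jensen's inequality,
\begin{equation}\label{eq:soft}
\EE e^{-\alpha Z}\le\EE\big[\PP(Z=0\mid\mathcal G)^{c_0}\big]\le\PP(k,k'\text{ twins})^{c_0}.
\end{equation}

Let $j$ be any node. Suppose it has two parents $k\ne k'$. Whenever they disagree, one of them mispredicts the next state of $j$. By (\ref{eq:hull}), $U_j\ge\alpha(H_{j,x_k}+H_{j,x_{k'}})\ge\alpha(Z-1)$, and (\ref{eq:soft}) gives $\EE e^{-U_j}\le e\,\sigma_n^{c_0}$. If $j$ has only one parent, then $b_j\ge\alpha$. In that case (\ref{eq:noise}) and $\sigma_n\ge\rho_*^{\,n}$ give $e^{-U_j}\le e\cdot e^{-\alpha\rho_*n}\le e\,\sigma_n^c$.
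\end{proof}

\subsection{Combining the Bounds}

Lemma~\ref{lem:comp} gives $\Lambda_n\ge c\log(1/\tau_n)-1$. Since $L\le C\log(p/\gamma)$, part (a) follows from Lemma~\ref{lem:obs}.

For part (b), take a pair $k,k'$ attaining $\sigma_n$, with $k\in\cS(i)$. Move the edge $k\to i$ to $k'$. The two networks have the same transition probabilities out of every state with $x_k=x_{k'}$. They therefore give the same probability to every trajectory on which $k$ and $k'$ are twins. Their graphs differ, so the two error probabilities of any observer sum to at least $\sigma_n$. By Lemma~\ref{lem:comp}, $\sigma_n\ge(\tau_n^2/e)^{1/c}$. \qed

\section{Proof of Theorem \ref{thm:anc}}\label{sec:pf2}

We need a lower tail bound of Poisson type for the number of ancestors.

\begin{lem}\label{lem:neg}
For a positive network of any age and every $z\in[0,1]$,
\[
\EE z^{N_j(n)}\le\exp\big(-(1-z)\,\EE N_j(n)\big).
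\]
\end{lem}
\begin{proof}
Appendix~\ref{app:neg}.
\end{proof}

\textbf{Upper bound on $\tau_n$.} Let $F_j=H_{j,x_j}$ be the number of state changes of node $j$. Laziness and (\ref{eq:hull}) give $U_j\ge\alpha F_j$. Condition on the genealogy. There are $N_j(n)-1$ times $t\in[1,n-1]$ at which the ancestor of $(j,t)$ differs from those of $(j,0),\dots,(j,t-1)$. At each of them, $X_j(t)$ is independent of $X_j(0),\dots,X_j(t-1)$, so a change occurs with conditional probability at least $\rho_*$. With $\vartheta$ as in (\ref{eq:vartheta}), Lemma~\ref{lem:neg} gives
\[
\EE e^{-U_j}\le\EE\vartheta^{N_j(n)-1}\le2e^{-(1-\vartheta)\cC_n}.
\]
By Lemma~\ref{lem:comp}, $\tau_n^2\le2e^{-(1-\vartheta)\cC_n}$.

\textbf{Lower bound on $\tau_n$.} Two nodes are twins if all their ancestors have value $1$. By Jensen's inequality,
\begin{equation}\label{eq:ones}
\PP(j,k\text{ twins})\ge\EE\rho^{N_j(n)+N_k(n)}\ge\rho^{\,\EE N_j(n)+\EE N_k(n)}.
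\end{equation}
Let $j$ attain $\cC_n$, and suppose it has a parent $k\ne j$. Fix a space-time point $\omega$, and consider the first $t\in[0,n-2]$, if any, at which $\omega$ is the ancestor of $(k,t)$. This is a stopping time when the genealogy is revealed forward in time. With conditional probability at least $\alpha$, the point $(j,t+1)$ selects $(k,t)$ and inherits $\omega$. Summing over $\omega$ gives $\EE N_j(n)\ge\alpha\,\EE N_k(n-1)$. Hence $\EE N_k(n)\le1+\cC_n/\alpha$. Since $\cC_n\ge1$, (\ref{eq:ones}) gives $\tau_n\ge e^{-C\cC_n}$.

If $j$ is its own only parent, then $b_j\ge\alpha$ and so $\cC_n\ge\alpha n$. In this case we use $\tau_n\ge\rho_*^{\,n}$. The statements about learning follow from Theorem~\ref{thm:twin}. \qed

\section{Proof of Theorem \ref{thm:dim}}\label{sec:pf3}

Put $\bar n=n\wedge b^{-1}$. The function $\Phi(m)/m$ is nonincreasing up to a constant factor, so
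\begin{equation}\label{eq:Psi}
\Psi(n,b)\asymp\frac n{\bar n}\,\Phi(\bar n)\asymp(1+nb)\,\Phi(\bar n).
\end{equation}
By taking the exponent in $n\le p^c$ smaller than $\beta$, we may assume that $n/\ell$ is as small as needed. Fix a node $j$, and let $\chi(t,t')$ be the probability that $(j,t)$ and $(j,t')$ have the same ancestor. Write
\[
G(t)=\sum_{v=0}^t(1+v)^{-D/2}.
\]
Both lower bounds on $\EE N_j(n)$ use the Cauchy--Schwarz inequality in the following form. For nonnegative random variables $Z_\omega$,
\begin{equation}\label{eq:CS}
\Big(\EE\sum_\omega Z_\omega\Big)^2\le\EE\big|\{\omega:Z_\omega>0\}\big|\cdot\EE\sum_\omega Z_\omega^2 .
\end{equation}

\subsection{Lower Bound on the Number of Ancestors for $D>2$}

\begin{lem}\label{lem:trans}
Let $Q$ be any stochastic matrix such that $Q^t(x,y)\le K(1+t)^{-D/2}+\eta$ for all $x,y$ and $t\ge0$, where $D>2$. Put $\bar s=(s+n)\wedge b^{-1}$. Then
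\[
\EE N_j(n)\ge c\,\frac n{\bar n}\Big(\frac1{\Phi(\bar n)}+\eta\bar s\Big)^{-1}.
\]
\end{lem}

\begin{proof}
Lineages with a common ancestor must meet. Summing over the time and place of their first meeting,
\[
\chi(t,t+h)\le\sum_{v=0}^{s+t}(1-b)^{v+h}\sum_xQ^v(j,x)Q^{v+h}(j,x)\le(1-b)^h\big(C(1+h)^{1-D/2}+\eta\bar s\big).
\]
In each of the cases $2<D<4$, $D=4$ and $D>4$, we have $\sum_{h<n}(1-b)^h(1+h)^{1-D/2}\le C\bar n/\Phi(\bar n)$. Also $\sum_{h<n}(1-b)^h\le\bar n$. Let $Z_\omega$ be the number of times $0\le t<n$ at which $\omega$ is the ancestor of $(j,t)$. Then $\sum_\omega Z_\omega=n$, and
\[
\EE\sum_\omega Z_\omega^2=\sum_{0\le t,t'<n}\chi(t,t')\le Cn\bar n\Big(\frac1{\Phi(\bar n)}+\eta\bar s\Big).
\]
Apply (\ref{eq:CS}).
\end{proof}

The largest entry of $Q^t$ is nonincreasing in $t$. Thus a $D$-dimensional network satisfies the hypothesis of Lemma~\ref{lem:trans} with $\eta=C\ell^{-D/2}$, after enlarging $K$. Under the assumptions of Theorem~\ref{thm:dim} we have $\bar s\le2\ell$, so $\eta\bar s\le C\ell^{1-D/2}\le C/\Phi(\bar n)$. With (\ref{eq:Psi}), this proves the lower bound in (\ref{eq:count}) for $D>2$.

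\begin{proof}[Proof of Corollary \ref{cor:exp}]
Here $Q^t(x,y)\le(1-\delta)^t+1/p$. Lemma~\ref{lem:trans} with $D=6$ and $\eta=1/p$ gives
\[
\cC_n\ge\frac{cn}{1+n(s+n)/p}\ge\frac{cn}3 .
\]
Now apply Theorem~\ref{thm:anc}. Optimality follows from the same theorem, since $\cC_n\le n$.
\end{proof}

\subsection{Lower Bound on the Number of Ancestors for $D\le2$}

Let $s=0$. Let $M(m)$ be the expected number of points $(x,0)$ that are ancestors of at least one of $(j,0),\dots,(j,m-1)$. This function is nondecreasing. For $1\le t<n$, the lineages of $(j,t),\dots,(j,n-1)$ visit on average $M(n-t)$ points at time $t$. Each of these is a root with probability $b$, independently of the choices at later times. Hence, for every $D$,
\begin{equation}\label{eq:renew}
\EE N_j(n)=M(n)+b\sum_{m=1}^{n-1}M(m).
\end{equation}

\begin{lem}\label{lem:rec}
If $D\le2$, then $M(m)\ge c\,\Phi(m)$ for all integers $1\le m\le\bar n$.
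\end{lem}

\begin{proof}
Since $M\ge1$, we may assume $m\ge9$. Let $1\le t\le t+h<m$, and let $S,S'$ be independent $Q$-walks from $j$. Call $v$ a collision if $S_v=S'_{v+h}$. Then $\chi(t,t+h)$ is at most the probability of a collision in $[0,t]$. If the first collision occurs by time $t$, at a node $z$, then the conditional expected number of collisions in $[0,2t]$ is at least $\sum_{v\le t}Q^{2v}(z,z)\ge cG(t)$. Here we used symmetry and (\ref{eq:heat}). Therefore
\[
\chi(t,t+h)\le\frac C{G(t)}\sum_{v=0}^{2t}(1+v+h)^{-D/2}.
\]
Treating $h\le t$ and $h>t$ separately,
\begin{equation}\label{eq:energy}
\sum_{h=0}^{m-t-1}\frac{\chi(t,t+h)}{t+h}\le\frac C{G(t)}\Big(\frac1t\sum_{v=0}^{3t}(1+v)^{1-D/2}+t\sum_{h>t}h^{-1-D/2}\Big)\le\frac{Ct^{1-D/2}}{G(t)} .
\end{equation}
Let $Z_x=\sum_{\sqrt m\le t<m}t^{-1}\II\{(x,0)\text{ is the ancestor of }(j,t)\}$. Since $(1-b)^t\ge1/4$ for $t\le1/b$, we have $\EE\sum_xZ_x\ge c\log m$. For $t\ge\sqrt m$, the right side of (\ref{eq:energy}) is at most $C$ if $D<2$, and at most $C/\log m$ if $D=2$. Multiplying by $2/t$ and summing over $t$ shows that $\EE\sum_xZ_x^2$ is at most $C\log m$ if $D<2$, and at most $C$ if $D=2$. Apply (\ref{eq:CS}).
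\end{proof}

By monotonicity, $M(m)\ge c\,\Phi(\bar n)$ for $n/2\le m\le n$. Then (\ref{eq:renew}) and (\ref{eq:Psi}) give the lower bound in (\ref{eq:count}) for $D\le2$.

\subsection{Upper Bound on the Number of Ancestors}

For $D>4$, the bound $N_j(n)\le n$ suffices. Let $D\le4$. Tracing lineages to times before $0$ cannot increase their number, so we may take $s=0$.

In the noiseless genealogy with matrix $Q$, let $\nu_k$ be the expected number of distinct positions at time $0$ of the lineages of $(j,t)$, $2^k\le t<2^{k+1}$. Define
\[
f_k=\begin{cases}1,&D<2,\\ k+1,&D=2,\\ 2^{k(D/2-1)},&2<D<4,\\ 2^k/(k+2),&D=4.\end{cases}
\]
Then $f_k\le f_{k+1}\le2f_k$ and $\sum_{k:\,2^k\le m}f_k\asymp\Phi(m)$.

\begin{lem}\label{lem:upper}
If $2^k\le c\ell$, then $\nu_k\le Cf_k$.
\end{lem}
\begin{proof}
Appendix~\ref{app:upper}.
\end{proof}

The noisy genealogy arises from the noiseless one by making each point a root independently with probability $b$. The noiseless lineages started in $[2^{k+1},2^{k+2})$ occupy on average at most $2\nu_k$ positions at time $2^k$, as one sees by splitting this interval in half. From each such position, time $0$ is reached without interruption with probability $(1-b)^{2^k}$. Hence
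\[
M(n)\le2+2\sum_{k:\,2^k\le n}\nu_k\,e^{-b2^k}\le C\,\Phi(\bar n).
\]
In the last step, the terms with $2^k>1/b$ are controlled by $f_{k+1}\le2f_k$. Now (\ref{eq:renew}) gives $\EE N_j(n)\le C(1+nb)\Phi(\bar n)$, which completes the proof of (\ref{eq:count}).

Parts (a) and (b) of Theorem~\ref{thm:dim} follow from (\ref{eq:count}) and Theorems~\ref{thm:twin} and~\ref{thm:anc}. Part (c) is proved next.

\section{A Lower Bound on the Sample Complexity}\label{sec:lower}

Let $s=0$. Choose a maximal family of nodes $j_1,\dots,j_R$ at mutual distance more than $2n+2$. By (\ref{eq:vol}), $R\ge p/(K(2n+2)^D)\ge p^{3/4}$, provided that $n\le p^c$ with $c$ small and $p$ is large. Choose a neighbor $j_r'\ne j_r$ of each $j_r$.

For $y\in\{0,1\}^R$, delete the undirected edges $\{j_r,j_r'\}$ with $y_r=1$, and add the weight of each to the loops at both of its endpoints. The resulting $2^R$ networks have distinct graphs. Let $\PP_y$ be the corresponding law of the data, and let $E_r$ be the event that $j_r$ and $j_r'$ are twins.

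For a trajectory $x\in E_r$, the likelihood $\PP_y(x)$ does not depend on $y_r$. Moreover, $E_r$ is determined by the selections and coins at the nodes of $B(j_r,n)$, and these balls are disjoint. So the events $E_r$ are independent under each $\PP_y$, and their probabilities do not depend on $y$. By (\ref{eq:ones}) and (\ref{eq:count}) for the original network,
\[
\PP_y(E_r)\ge\rho^{\,C\Psi(n,b)}\ge p^{-1/2}
\]
whenever $\Psi(n,b)\le c\log p$.

Let $J(x)$ be the number of events $E_r$ that contain $x$. Each value of the function $y\mapsto\PP_y(x)$ is taken at least $2^{J(x)}$ times. Thus the success probability of any observer, averaged over $y$, is at most
\[
2^{-R}\sum_x\max_y\PP_y(x)\le2^{-R}\sum_y\sum_x2^{-J(x)}\PP_y(x)\le\Big(1-\frac1{2\sqrt p}\Big)^{R}\le\exp(-p^{1/4}/2).
\]
This proves Theorem~\ref{thm:dim}(c). \qed

\section{Comparison with Other Models}\label{sec:signed}

With negative influences, two points with the same ancestor may have opposite states, and the proof of (\ref{eq:soft}) does not apply. The excitation exponent still governs the recovery of the weighted graph, and Algorithm 1 remains optimal for each network.

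\begin{thrm}\label{thm:signed}
Consider any admissible network, with arbitrary signs and an arbitrary law of $X(0)$.
\begin{enumerate}
\item[(a)] If $\Lambda_n\ge C\log(p/\gamma)$, then Algorithm 1 succeeds with probability at least $1-2\gamma$.
\item[(b)] There is a second network, which differs at one node and is admissible with parameter $\alpha/2$, with the following property. On one of the two networks, any given estimator misses some signed weight by more than $\alpha/5$ with probability at least $\frac14e^{-\Lambda_n/\alpha}$.
\end{enumerate}
\end{thrm}

\begin{proof}
Part (a) is contained in Lemma~\ref{lem:obs}. For (b), let $j$ attain the maximum in the definition of $\Lambda_n$, and let $u$ be the literal of one of its parents. Replace $q_j$ by $(q_j+u)/2$, and call the new law $\PP'$. The weight of this parent grows by $(1-w_{ju})/2\ge\alpha/2$, so no estimate is within $\alpha/5$ of both networks.

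The probability of the observed value of $X_j(t)$ does not decrease if $\phi_{ju}(t)=0$, and it is halved otherwise. Including the last transition, $\PP'(x)\ge2^{-H_{ju}-1}\PP(x)$. By (\ref{eq:hull}), $H_{ju}\le U_j/\alpha$. The two error probabilities therefore sum to at least
\[
\sum_x\PP(x)\wedge\PP'(x)\ge\tfrac12\,\EE e^{-U_j/\alpha}\ge\tfrac12\,e^{-\Lambda_n/\alpha},
\]
where the last step is Jensen's inequality.
\end{proof}

\section{Conclusions}\label{sec:concl}

The time needed to learn a positive BAR network is the time needed for its nodes to become distinguishable from one another. For lazy networks, this is the time at which order $\log p$ independent coins have reached each node. It can be far shorter than the mixing time, and in dimensions up to four it can be far longer than $\log p$.

Several questions remain. We have not determined the leading constants. For $D<2$ without noise we have only a polynomial lower bound, and we do not decide whether one run ever suffices. We have no geometric description of $\Lambda_n$ for signed networks. Finally, the single-site BAR random walks of \cite{kbs} are not covered by our analysis.

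\appendix

\section{Proof of Lemma \ref{lem:neg}}\label{app:neg}

The argument adapts that of \cite{arr} to synchronous updates. First let $s<\infty$. Call a space-time point \emph{absent} if it is not the ancestor of any of $(j,0),\dots,(j,n-1)$.

Let $V_-$ and $V_+$ be disjoint sets of points with times in $[-s,n-1]$. Give a point $\omega$ the color $y(\omega)=-1$ if it lies in $V_-$, the color $+1$ if it lies in $V_+$, and the color $0$ otherwise. Let $Y_i(t)$ be the color of the ancestor of $(i,t)$. Then $Y(-s)$ is deterministic. Given the past, the coordinates of $Y(t+1)$ are independent, with laws
\[
\sum_ka_{ik}\,\delta_{Y_k(t)}+b_i\,\delta_{y(i,t+1)} .
\]
These laws are stochastically increasing in $Y(t)$. Sampling them through their quantile functions realizes the whole process $Y$ as an increasing function of independent uniform variables.

All of $V_-$ is absent exactly when $\min_{0\le t<n}Y_j(t)\ge0$, which is an increasing event. All of $V_+$ is absent exactly when $\max_{0\le t<n}Y_j(t)\le0$, which is a decreasing event. Harris's inequality \cite{har} states that an increasing and a decreasing event of independent variables are negatively correlated. Taking $V_+$ to be a single point and using induction, we obtain, for every set $V$,
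\[
\PP(\text{all of }V\text{ is absent})\le\prod_{\omega\in V}\PP(\omega\text{ is absent}).
\]
Now $z^{N_j(n)}=\prod_\omega\big(z+(1-z)\II\{\omega\text{ is absent}\}\big)$. Expanding the product and bounding each term,
\[
\EE z^{N_j(n)}\le\prod_\omega\big(1-(1-z)\PP(\omega\text{ is not absent})\big)\le e^{-(1-z)\EE N_j(n)}.
\]
For $s=\infty$ all lineages are almost surely finite. So $N_j(n)$ is the almost sure limit of its versions at finite age, and bounded convergence applies. \qed

\section{Proof of Lemma \ref{lem:upper}}\label{app:upper}

We show by induction that $\nu_k\le\Gamma f_k$ for a large constant $\Gamma\ge2$. No other constant below depends on $\Gamma$. The case $k=0$ holds because $\nu_0=1$.

Assume the bound for all indices up to $k$. Put $T=2^k$ and $\mu=\Gamma f_{k+1}$, and suppose for a contradiction that $\nu_{k+1}>\mu$. For $0\le t\le T$, let $\zeta_t$ be the set of positions at time $t$ of the lineages of $(j,t_0)$, $2T\le t_0<4T$. Lineages can only merge as $t$ decreases. Splitting $[2T,4T)$ in half and using time homogeneity,
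\begin{equation}\label{eq:sandwich}
\mu<\nu_{k+1}=\EE|\zeta_0|\le\EE|\zeta_t|\le\EE|\zeta_T|\le2\nu_k\le2\Gamma f_k .
\end{equation}

\textbf{Step 1: most of the lineages stay within distance $O(\sqrt T)$.} Fix $t\in[0,T]$. For each level $0\le i\le k$, divide $[2T,4T)$ into $2^{k+1-i}$ blocks $[a,a+2^i)$. Call $a-2^i$ the \emph{checkpoint} of such a block. The lineages started in the block occupy on average $\nu_i$ positions at its checkpoint.

For $i<k$, the \emph{segment} of the block runs backward from its checkpoint to the checkpoint of the enclosing block of level $i+1$. For $i=k$, it runs backward to time $t$. A segment of level $i$ has at most $2^{i+1}$ steps. Each lineage, followed to time $t$, consists of one step and then one segment of each level.

Summing (\ref{eq:heat}) over annuli with the help of (\ref{eq:vol}) gives $\sum_yQ^v(x,y)\dist(x,y)^8\le Cv^4$ for $v\le\ell$. Let $\kappa\ge1$ and $r_i=\kappa\sqrt T\,2^{-(k-i)/4}$. By Markov's inequality, the displacement over a segment of level $i$, from any given position, exceeds $r_i$ with probability at most $C\kappa^{-8}4^{-(k-i)}$. The selections along the segment are independent of the positions at its checkpoint.

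Let $B=B(j,8\kappa\sqrt T)$, and note that $1+\sum_ir_i\le8\kappa\sqrt T$. Hence every point of $\zeta_t\setminus B$ arises from some block and some position at its checkpoint whose displacement exceeds the corresponding $r_i$. Each such block and position leads to a single point of $\zeta_t$. Therefore
\[
\EE|\zeta_t\setminus B|\le\sum_{i=0}^k2^{k+1-i}\nu_i\cdot C\kappa^{-8}4^{-(k-i)}\le C\kappa^{-8}\,\Gamma f_k .
\]
Fix $\kappa$ so that the right side is at most $\Gamma f_k/2\le\mu/2$. Take the constant $c$ in the lemma small enough that $9\kappa T\le\ell$. By (\ref{eq:sandwich}),
\begin{equation}\label{eq:inside}
\EE|\zeta_t\cap B|\ge\mu/2\qquad\text{for }0\le t\le T .
\end{equation}
In particular, $\mu\le2|B|\le CT^{D/2}$.

\textbf{Step 2: a partition into few cells.} For $1\le r\le\sqrt T$, take a maximal subset of $B$ with mutual distances more than $r/2$. The balls of radius $r/4$ around its points are disjoint and lie in $B(j,9\kappa\sqrt T)$. The balls of radius $r/2$ cover $B$. By (\ref{eq:vol}), $B$ therefore splits into at most $C_1(\sqrt T/r)^D$ cells of diameter at most $r$. Choose
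\[
r=\big\lceil(4C_1/\mu)^{1/D}\sqrt T\,\big\rceil .
\]
Since $\mu\ge\Gamma/2$, we have $r\le\lceil\sqrt T/2\rceil\le\sqrt T$ for large $\Gamma$. There are at most $\mu/4$ cells. Since $\mu\le CT^{D/2}$, rounding up changes $r$ by a bounded factor, and so
\begin{equation}\label{eq:r}
r^D\le CT^{D/2}/\mu .
\end{equation}

\textbf{Step 3: lineages in a common cell merge.} Consider independent $Q$-walks from $x$ and $y$, where $\dist(x,y)\le r$. By symmetry and (\ref{eq:heat}), their expected number of collisions within $r^2$ steps is at least
\[
\sum_{r^2/2\le v\le r^2}Q^{2v}(x,y)\ge cr^{2-D}.
\]
Given that they collide in this period, the expected number is at most $\sum_{v\le r^2}\max_zQ^{2v}(z,z)\le CG(T)$. They therefore meet within $r^2$ steps with probability at least $h=cr^{2-D}/G(T)$.

Let $r^2\le t\le T$. Given $\zeta_t$, choose one leader in each occupied cell. By (\ref{eq:inside}), the expected number of other points in $\zeta_t\cap B$ is at least $\mu/4$. Each of them merges with its leader within $r^2$ steps with conditional probability at least $h$. Hence
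\[
\EE|\zeta_{t-r^2}|\le\EE|\zeta_t|-h\mu/4 .
\]
Apply this $\lfloor T/r^2\rfloor\ge T/(2r^2)$ times, starting from $t=T$. By (\ref{eq:sandwich}) and (\ref{eq:r}),
\[
\mu<2\Gamma f_k-\frac{c\,T\mu}{r^DG(T)}\le2\Gamma f_k-\frac{c\,\mu^2}{T^{D/2-1}G(T)} .
\]
Substituting $\mu=\Gamma f_{k+1}$ gives
\begin{equation}\label{eq:contra}
c\,\Gamma f_{k+1}^2<(2f_k-f_{k+1})\,T^{D/2-1}G(T).
\end{equation}
For $D<4$, we have $T^{D/2-1}G(T)\asymp f_k$ and $2f_k-f_{k+1}\le f_k$. For $D=4$, we have $TG(T)\le C2^k$ and $2f_k-f_{k+1}=2^{k+1}/((k+2)(k+3))$. In both cases the right side of (\ref{eq:contra}) is at most $Cf_{k+1}^2$. This is a contradiction for large $\Gamma$, and the induction is complete. \qed

\end{document}
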